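\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sol}{{\rm Sol(VP)}}
\newcommand{\Solw}{{\rm Sol}^w{\rm (VP)}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\spn}{span}
\newcommand{\claim}[2]{\par\medskip\noindent{\sc Claim #1.} \textit{#2}\par\smallskip}

\begin{document}
\title{\bf Piecewise Linear Vector Optimization Problems\\ with Arbitrary Convex Ordering Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Luan [Acta Math. Vietnam. \textbf{43}, 289--308 (2018)] described the solution sets of piecewise linear vector optimization problems on locally convex spaces ordered by polyhedral cones. We determine all convex cones for which his theorems hold. For convex problems, every convex cone will do: the efficient and the weakly efficient solution sets are finite unions of generalized polyhedral convex sets, connected by line segments. Moreover, each of them, if nonempty, is the image of the feasible set under a piecewise linear retraction that strictly improves every point it moves. For nonconvex problems, we give a necessary and sufficient algebraic condition on the cone for all efficient solution sets to be finite unions of semi-closed generalized polyhedral convex sets. A closed cone satisfies it if and only if it is generalized polyhedral. The corresponding theorem on weakly efficient solutions holds if and only if the closure of the cone is polyhedral.
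\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be real locally convex Hausdorff topological vector spaces. A \textit{generalized polyhedral convex set} (gpcs) in $X$, in the sense of \cite{BS}, is a set
\begin{equation}\label{gpcs}
D=\{x\in L\mid \langle x_i^*,x\rangle\le\alpha_i,\ i=1,\dots,p\},
\end{equation}
where $L$ is a closed affine subspace, $x_i^*\in X^*$ and $\alpha_i\in\R$. It is a \textit{convex polyhedron} if one can take $L=X$. Allowing some inequalities to be strict, one gets \textit{semi-closed} gpcs and \textit{semi-closed} convex polyhedra. A mapping $f:X\to Y$ is \textit{piecewise linear} if $X$ is covered by convex polyhedra $P_1,\dots,P_m$ such that $f(x)=T_kx+b_k$ on $P_k$, with $T_k:X\to Y$ continuous and linear and $b_k\in Y$.

\medskip
A \textit{cone} is a set stable under multiplication by positive numbers. Throughout the paper, $K\subset Y$ is a convex cone with $0\in K$ and $K\ne Y$, and $\ell(K):=K\cap(-K)$. For a piecewise linear mapping $f$ and a gpcs $D$, we study the problem
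\[
{\rm (VP)}\qquad {\rm Min}_K\{f(x)\mid x\in D\}.
\]
For a set $C\subset Y$, put
\[
S(C):=\{x\in D\mid f(x)-f(x')\notin C\ \text{for all }x'\in D\}.
\]
The \textit{efficient solution set} is $\Sol:=S(K\setminus\ell(K))$, and the \textit{weakly efficient solution set} is $\Solw:=S(\inte K)$. The problem is \textit{convex} if $f$ is a \textit{$K$-function} on $D$, that is,
\[
(1-t)f(x)+tf(x')-f((1-t)x+tx')\in K\qquad(x,x'\in D,\ t\in[0,1]).
\]

The theorem of Arrow, Barankin and Blackwell \cite{ABB} (see also \cite{LucBook}) asserts that the efficient solutions of a finite-dimensional linear problem form a connected finite union of convex polyhedra. Zheng and Yang \cite{ZY08} obtained piecewise linear versions for weakly efficient solutions in normed spaces, and Yang and Yen \cite{YY} did so for efficient solutions when $Y$ is finite-dimensional and $K$ is polyhedral and pointed. Related results for polyhedral set-valued objectives in Banach spaces are due to Zheng \cite{Z09} and to He and Kong \cite{HK}.

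\medskip
Luan \cite{Luan} proved three theorems in the locally convex setting, all for a \textit{polyhedral} cone $K$.
\begin{itemize}
\item[(I)] If (VP) is convex, then $\Sol$ and $\Solw$ are finite unions of gpcs, and both are connected by line segments.
\item[(II)] $\Sol$ is always a finite union of semi-closed gpcs.
\item[(III)] If $\inte K\ne\emptyset$, then $\Solw$ is always a finite union of gpcs.
\end{itemize}
Polyhedrality forces $\ell(K)$ to have finite codimension. So these theorems concern finitely many criteria, and they exclude the natural orders of $\ell_p$, $L_p$ and $C[0,1]$.

\medskip
Later, Zheng and Yang \cite{ZY20} developed a finite-dimensional reduction method in normed spaces and admitted piecewise linear constraints. They obtained counterparts of (II) and (III) for polyhedral cones. For closed nonpolyhedral cones with nonempty interior, they described the \textit{weakly} efficient solution set when $f(D)+K$ is convex.

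\medskip
Nonclosed cones have been studied in finite dimensions. Bitran and Magnanti \cite{BM} proved connectedness of the efficient points of a closed convex set for strictly supported cones, under recession assumptions. Mart\'inez-Legaz \cite{ML} characterized the efficient points of a polyhedron for compatible preorders by means of lexicographic orders. Contractibility of efficient point sets, under assumptions on the cone, goes back to Peleg \cite{Peleg} and Luc \cite{Luc85,Luc90}.

\medskip
Our aim is to find the exact range of validity of (I)--(III). We show that (I) holds for every convex cone, with no assumption of closedness, pointedness, nonempty interior or existence of a base. We also strengthen its conclusion by constructing a piecewise linear retraction onto the solution set that improves the objective value. In contrast, (II) holds for all problems if and only if $K\setminus\ell(K)$ is \textit{of finite type} (Definition~\ref{ft}). For closed $K$ this means that $K$ is a gpcs. Statement (III) holds for all problems if and only if $\cl K$ is polyhedral. Whenever (II) or (III) fails, it fails for a problem with two linear pieces and two linear constraints.

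\medskip
Section 2 collects the tools. Convex problems are treated in Section 3 and nonconvex ones in Section 4. Each of these two sections ends with an example.

\section{Preliminaries}

By a \textit{strict cone} we mean a convex cone, possibly empty, that does not contain $0$. Both $C=K\setminus\ell(K)$ and $C=\inte K$ are strict cones, and both satisfy
\begin{equation}\label{absorb}
C+K\subset C.
\end{equation}
Indeed, if $c,k\in K$ and $c+k\in\ell(K)$, then $-c=k-(c+k)\in K$. Also, $k+\inte K$ is an open subset of $K$, and $0\notin\inte K$ because $K\ne Y$.

\medskip
Piecewise linear mappings are continuous. Their class is closed under composition, sums and pairing, and, for real-valued functions, under finite maxima and minima. We use freely the finite-dimensional theory of relative interiors and convex polyhedra \cite[Sections 6 and 19]{Rock}. In particular, a convex set that is a finite union of convex polyhedra is a convex polyhedron. A finitely generated cone is always understood to contain $0$.

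\medskip
A subset of a finite-dimensional space is \textit{semilinear} if it is a finite union of semi-closed convex polyhedra. Semilinear sets are preserved by Boolean operations and by inverse images under piecewise linear mappings. By Fourier--Motzkin elimination, they are also preserved by linear images (see also \cite{FMY}). The closure of a nonempty semi-closed gpcs is the gpcs obtained by relaxing its strict inequalities. Hence the closure of a convex semilinear set is a convex polyhedron.

\medskip
The next three results are needed only in Section 4.

\begin{lemma}\label{LY}{\rm (A special case of \cite[Theorem 2.7]{LY})}
The sum of a closed linear subspace of $Y$ and a finitely generated convex cone is a gpcs.
\end{lemma}

\begin{lemma}\label{Klee}{\rm (Klee \cite{Klee})}
Let $B\subset\R^d$, $d\ge2$, be compact and convex, with $0\in\inte B$. If every two-dimensional linear subspace meets $B$ in a polygon, then $B$ is a polytope.
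\end{lemma}

\begin{lemma}\label{Lind}{\rm (Lindenstrauss \cite{Lind})}
The dual of an infinite-dimensional real Banach space has a finite-dimensional subspace whose closed unit ball is not a polytope.
\end{lemma}

We may assume in our proofs that $D\neq\emptyset$ and, after a translation, that $0\in D$. Then $L$ in \eqref{gpcs} is a linear subspace. The following reduction adapts that of Zheng and Yang \cite{ZY20} to the present setting.

\begin{lemma}\label{red}
Let $0\in D$. There are linear subspaces $V,X_0$ with $L=V\oplus X_0$ and $\dim V<\infty$, a continuous linear projection $\pi:X\to V$ vanishing on $X_0$, a linear mapping $\Lambda:X_0\to Y$, and a finite-dimensional subspace $Y_1\subset Y$ containing all $b_k$ and $T_k(V)$, such that
\begin{equation}\label{shift}
D+X_0=D,\qquad f(x+h)=f(x)+\Lambda h\quad(x\in X,\ h\in X_0).
\end{equation}
Given a strict cone $C$, put $D_1:=D\cap V$, $W:=\Lambda(X_0)$, $A:=Y_1\cap(C+W)$, and
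\begin{equation}\label{S1}
S_1:=\{v\in D_1\mid f(v)-f(v')\notin A\ \text{for all }v'\in D_1\}.
\end{equation}
Then
\begin{equation}\label{lift}
S(C)=\{x\in L\mid \pi x\in S_1\}.
\end{equation}
If $S(C)\ne\emptyset$, then $W\cap C=\emptyset$.
\end{lemma}

\begin{proof}
Consider the finitely many functionals in the inequalities defining $D,P_1,\dots,P_m$. Select $z_1^*,\dots,z_n^*$ among them whose restrictions to $L$ form a basis of the span of all their restrictions. Take $v_j\in L$ with $\langle z_i^*,v_j\rangle=\delta_{ij}$, and set
\[
V:=\spn\{v_1,\dots,v_n\},\qquad \pi x:=\sum_i\langle z_i^*,x\rangle v_i,\qquad X_0:=L\cap\ker\pi .
\]
Let $Y_1$ be spanned by all $b_k$ and $T_k(V)$. The sets $D$ and $P_k$ are invariant under translations from $X_0$. So, for $h\in X_0$, the continuous mapping $x\mapsto f(x+h)-f(x)$ equals $T_kh$ on $P_k$. It takes finitely many values on the connected space $X$, and is therefore constant. This gives \eqref{shift} with $\Lambda:=T_k|_{X_0}$, for any $k$ with $P_k\ne\emptyset$.

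A point $x\in L$ lies in $D$ if and only if $\pi x\in D_1$. Moreover, $f(x)\in f(\pi x)+W$ and $f(D)=f(D_1)+W$. Thus $f(x)\in f(D)+C$ if and only if $f(\pi x)\in f(D_1)+C+W$. Since $f(V)\subset Y_1$, this proves \eqref{lift}. Finally, if $\Lambda h\in C$ for some $h\in X_0$, then $f(x)-f(x-h)\in C$ for all $x\in D$, so $S(C)=\emptyset$.
\end{proof}

We also need an elementary selection property of polyhedra.

\begin{lemma}\label{select}
For every convex polyhedron $\Gamma\subset\R^d\times\R^n$ there is a piecewise linear mapping $\sigma:\R^d\times\R^n\to\R^n$ such that
\begin{itemize}
\item[\rm(a)] $(u,\sigma(u,z))\in\Gamma$ for all $z$, whenever $u$ lies in the projection of $\Gamma$ on $\R^d$;
\item[\rm(b)] $\sigma(u,z)=z$ whenever $(u,z)\in\Gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
For $n=1$, the set $\Gamma$ is given by inequalities in $u$ alone and by finitely many inequalities $z\ge\alpha_i(u)$ and $z\le\beta_j(u)$, with $\alpha_i,\beta_j$ affine. Take
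\[
\sigma(u,z):=\min\big\{\max\{z,\max_i\alpha_i(u)\},\ \min_j\beta_j(u)\big\},
\]
omitting a family if it is empty. For $n>1$, write $z=(z',z_n)$. Let $\sigma'$ be given by induction for the projection of $\Gamma$ on $\R^d\times\R^{n-1}$, and let $\sigma''$ be given by the case $n=1$ for $\Gamma\subset\R^{d+n-1}\times\R$. With $w:=\sigma'(u,z')$, the formula $\sigma(u,z):=\big(w,\sigma''((u,w),z_n)\big)$ defines the required mapping.
\end{proof}

\begin{remark}\label{series}
Let $\varphi_1,\varphi_2,\dots$ be linear functionals on a vector space spanned by a sequence $z_1,z_2,\dots$. Choose $\varepsilon_n>0$ with $\varepsilon_n|\varphi_n(z_i)|\le2^{-n}$ for $i\le n$. Then $\sum_n\varepsilon_n\varphi_n$ converges pointwise to a linear functional.
\end{remark}

\section{Structure of the Solution Sets of Convex Problems}

A set is \textit{connected by line segments} if any two of its points can be joined within it by a path made of finitely many segments. If $f$ is a $K$-function on $D$, then $f(D)+K$ is convex. Hence the following theorem contains (I) for every convex cone.

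\begin{theorem}\label{convex}
Let $C=K\setminus\ell(K)$ and $S=\Sol$, or let $C=\inte K$ and $S=\Solw$.
\begin{itemize}
\item[\rm(a)] If $f(D)+K$ is convex, then $S$ is a finite union of gpcs, each of which is a face of one of the sets $D\cap P_k$.
\item[\rm(b)] If $f$ is a $K$-function on $D$ and $S\ne\emptyset$, then there is a piecewise linear mapping $R:X\to X$ such that
\begin{equation}\label{retr}
R(D)=S,\qquad R(x)=x\ \ (x\in S),\qquad f(x)-f(R(x))\in C\ \ (x\in D\setminus S).
\end{equation}
In particular, $S$ is connected by line segments, is a strong deformation retract of $D$, and is contractible.
\end{itemize}
\end{theorem}

The idea of (b) is that a convex problem uses only finitely many vectors of the cone. Some of them account for the convexity of $f$, and the others detect all points that are not solutions.

\begin{proof}
Assume that $0\in D$, and keep the notation of Lemma~\ref{red}.

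\claim{1}{Assertion {\rm(a)} holds.}
Fix a representation of $D\cap P_k$ of the form \eqref{gpcs}. For $x\in S\cap P_k$, let $F_x$ be the face obtained by turning the inequalities active at $x$ into equations. These faces are gpcs, and there are finitely many of them. It suffices to prove that $F_x\subset S$.

Let $x'\in F_x$. For small $\varepsilon>0$, the point $x'':=x+\varepsilon(x-x')$ lies in $D\cap P_k$. Hence $f(x)=tf(x')+(1-t)f(x'')$ with $t=\varepsilon/(1+\varepsilon)$. If $x'\notin S$, then $f(x')-c\in f(D)$ for some $c\in C$. Convexity gives
\[
f(x)-tc=t(f(x')-c)+(1-t)f(x'')\in f(D)+K .
\]
By \eqref{absorb}, $f(x)\in f(D)+C$, which contradicts $x\in S$.

\medskip
From now on, $f$ is a $K$-function on $D$ and $S\ne\emptyset$. We assume $S\ne D$, since otherwise the identity satisfies \eqref{retr}.

\claim{2}{There is a finitely generated convex cone $K_1\subset K\cap Y_1$ such that $f$ is a $K_1$-function on $D_1$.}
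Let $V_1:=\spn D_1$, which is the affine hull of $D_1$, and let $\Delta_{kl}:=(T_l-T_k)|_{V_1}$. If $\Delta_{kl}$ has rank at most one, then $K\cap\Delta_{kl}(V_1)$ is $\{0\}$, a closed ray or a line. Define $K_1$ as the sum of these cones.

If $\Delta_{kl}$ has rank at least two, then
\[
N_{kl}:=\{v\in V_1\mid T_kv+b_k=T_lv+b_l\}
\]
is empty or is an affine subspace of codimension at least two in $V_1$. Call $(u,v)\in D_1\times D_1$ \textit{generic} if $[u,v]$ misses all these sets $N_{kl}$. This is the case when $u$ avoids them and $v$ avoids the affine hulls of the sets $\{u\}\cup N_{kl}$, which are proper affine subspaces of $V_1$. Since $D_1$ is the closure of its interior in $V_1$, generic pairs are dense in $D_1\times D_1$.

Fix a generic pair and put $\gamma(t):=f(u+t(v-u))$. Choose $0=t_0<\dots<t_r=1$ so that each of the corresponding subsegments of $[u,v]$ lies in a single piece. Let $0<i<r$, and let $P_k$ and $P_l$ be the pieces used just before and just after $t_i$. The point $u+t_i(v-u)$ lies in $P_k\cap P_l$, so genericity forces $\Delta_{kl}$ to have rank at most one. For small $\varepsilon>0$, the jump of the derivative of $\gamma$ at $t_i$ is
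\[
d_i:=\Delta_{kl}(v-u)=\varepsilon^{-1}\big(\gamma(t_i+\varepsilon)+\gamma(t_i-\varepsilon)-2\gamma(t_i)\big)\in K.
\]
Thus $d_i\in K_1$. The function $\gamma(t)-\sum_{i=1}^{r-1}\max\{t-t_i,0\}d_i$ is affine on $[0,1]$. Therefore
\[
(1-t)\gamma(0)+t\gamma(1)-\gamma(t)=\sum_{i=1}^{r-1}\big(t(1-t_i)-\max\{t-t_i,0\}\big)d_i\in K_1\qquad(0\le t\le1),
\]
because all the coefficients are nonnegative. As $K_1$ is closed and $f$ is continuous, this inclusion extends to all pairs in $D_1\times D_1$.

\medskip
By Claim 2, the set
\[
E:=\{(v,y)\in D_1\times Y_1\mid y\in f(v)+K_1\}
\]
is convex. It is a finite union of convex polyhedra, one for each $P_k$, so it is a convex polyhedron. Its projection $U:=f(D_1)+K_1$ is then a convex polyhedron as well. By \eqref{absorb}, the convex cone $A$ satisfies $A+K_1\subset A$. Hence, for $v\in D_1$,
\begin{equation}\label{test}
v\notin S_1\iff (f(v)-A)\cap U\ne\emptyset .
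\end{equation}

\claim{3}{There are $a_1,\dots,a_s\in A$ such that every $v\in D_1\setminus S_1$ satisfies $f(v)-\varepsilon a_i\in U$ for some $i$ and some $\varepsilon>0$.}
For $y\in U$, the cone $\{d\in Y_1\mid y+\varepsilon d\in U\text{ for some }\varepsilon>0\}$ depends only on which inequalities of $U$ are active at $y$. So there are finitely many such cones. In each one that meets $-A$, select a vector $-a_i\in-A$. If $v\notin S_1$, then the cone at $f(v)$ meets $-A$ by \eqref{test}, and therefore contains a selected vector.

\medskip
For $y\in U$, define
\begin{equation}\label{theta}
\theta(y):=\sup\Big\{\sum_{i=1}^s\lambda_i\ \Big|\ \lambda\in\R_+^s,\ y-\sum_{i=1}^s\lambda_ia_i\in U\Big\}\ge0 .
\end{equation}

\claim{4}{For $v\in D_1$, one has $\theta(f(v))=0$ if and only if $v\in S_1$. The supremum in \eqref{theta} is always finite and attained, and $\theta$ extends to a piecewise linear function on $Y_1$.}
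Since $\sum_i\lambda_ia_i\in A$ for $\lambda\in\R_+^s\setminus\{0\}$, the first assertion follows from \eqref{test} and Claim 3. Let $H$ consist of all $(y,\tau)\in U\times\R$ such that $\tau\le\sum_i\lambda_i$ for some $\lambda$ feasible in \eqref{theta}. This set is a projection of a convex polyhedron, it contains $U\times\{0\}$, and it is stable under decreasing $\tau$. Hence
\[
H=\{(y,\tau)\mid y\in U,\ \tau\le\beta_j(y)\ \text{for }j\in J\}
\]
for a finite family of affine functions $\beta_j$ on $Y_1$. As $S_1\ne\emptyset$, the function $\theta$ vanishes somewhere, so $J\ne\emptyset$. Thus $\theta=\min_j\beta_j$ on $U$, and this formula gives the extension. The supremum is attained because $(y,\theta(y))\in H$.

\claim{5}{There is a piecewise linear mapping $R$ satisfying \eqref{retr}.}
Let $\sigma$ be given by Lemma~\ref{select} for the convex polyhedron
\[
\Gamma:=\Big\{\big((y,\tau),(v',\lambda)\big)\ \Big|\ \lambda\in\R^s_+,\ \sum_i\lambda_i=\tau,\ \Big(v',y-\sum_i\lambda_ia_i\Big)\in E\Big\}
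\]
in $(Y_1\times\R)\times(V\times\R^s)$. Define piecewise linear mappings $\rho:V\to V$ and $\lambda:V\to\R^s$ by
\[
(\rho(v),\lambda(v)):=\sigma\big((f(v),\theta(f(v))),(v,0)\big).
\]
Let $v\in D_1$. By Claim 4 and Lemma~\ref{select}(a), we have $\rho(v)\in D_1$, $\lambda(v)\in\R_+^s$, and
\begin{equation}\label{opt}
\sum_i\lambda_i(v)=\theta(f(v)),\qquad \kappa(v):=f(v)-f(\rho(v))-\sum_i\lambda_i(v)a_i\in K_1.
\end{equation}
If $v\in S_1$, then $(\rho(v),\lambda(v))=(v,0)$ by Lemma~\ref{select}(b). If $v\notin S_1$, then $\lambda(v)\ne0$. In both cases $\rho(v)\in S_1$. Otherwise Claim 3 would give $f(\rho(v))-\varepsilon a_j\in U$ for some $j$ and $\varepsilon>0$, and then
\[
f(v)-\sum_i\lambda_i(v)a_i-\varepsilon a_j\in U+K_1=U,
\]
contrary to the optimality of $\lambda(v)$ in \eqref{theta}.

Write $a_i=c_i+\Lambda h_i$ with $c_i\in C$ and $h_i\in X_0$, and define
\[
R(x):=x-\pi x+\rho(\pi x)+\sum_i\lambda_i(\pi x)h_i\qquad(x\in X).
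\]
This mapping is piecewise linear. Let $x\in D$ and $v:=\pi x$. Then $R(x)\in L$ and $\pi R(x)=\rho(v)\in S_1$, so $R(x)\in S$ by \eqref{lift}. If $x\in S$, then $v\in S_1$ and $R(x)=x$. If $x\notin S$, then $\lambda(v)\neq0$, and \eqref{shift}, \eqref{opt} and \eqref{absorb} give
\[
f(x)-f(R(x))=f(v)-f(\rho(v))-\sum_i\lambda_i(v)\Lambda h_i=\sum_i\lambda_i(v)c_i+\kappa(v)\in C .
\]

\claim{6}{The remaining assertions of {\rm(b)} follow from \eqref{retr}.}
For $u,u'\in S$, the path $t\mapsto R((1-t)u+tu')$, $t\in[0,1]$, joins $u$ to $u'$ in $S$ and consists of finitely many segments. The homotopy $(x,t)\mapsto(1-t)x+tR(x)$ is a strong deformation retraction of $D$ onto $S$. For a fixed $u\in S$, the homotopy $(x,t)\mapsto R((1-t)x+tu)$ contracts $S$ to $u$.
\end{proof}

\begin{remark}
For weakly efficient solutions in normed spaces, assertion (a) and the connectedness in (b) correspond to results of Zheng and Yang \cite{ZY08,ZY20}. The program \eqref{theta} is modelled on the efficiency tests of Ecker and Kouada \cite{EK} and Benson \cite{Benson}. Claims 2 and 3 make such a linear program available for an arbitrary convex cone. The last condition in \eqref{retr} is a form of the domination property (see \cite{LucBook}) in which the dominating solution depends piecewise linearly on the dominated point.
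\end{remark}

The proof of (I) in \cite{Luan} rests on the linear case, which is treated in \cite{LuanLin} by scalarization. The next example shows that scalarization by strictly positive functionals can miss every efficient solution, even for the natural order of a Banach lattice.

\begin{example}
Let $X=Y=\ell_1$, with unit vectors $u_0,u_1,\dots$. Let $K$ be the cone of nonnegative sequences and let $f$ be the identity. Put
\[
\alpha(x):=x_0-\sum_{n\ge1}x_n,\qquad\beta(x):=\sum_{n\ge1}\frac{x_n}{n},\qquad D:=\{x\mid\alpha(x)\ge0,\ \beta(x)\ge0\}.
\]
Every $y\in K\setminus\{0\}$ satisfies $\beta(y)>0$ or $\alpha(y)>0$. So all points of $\ker\alpha\cap\ker\beta$ are efficient. The mapping
\[
R(x):=x-(\alpha(x)+\beta(x))u_0-\beta(x)u_1
\]
projects $D$ onto this subspace, and $x-R(x)\in K\setminus\{0\}$ at all other points of $D$. Hence $\Sol=\ker\alpha\cap\ker\beta$, and $R$ satisfies \eqref{retr}.

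By Farkas' lemma, a linear functional bounded below on $D$ has the form $s\alpha+t\beta$ with $s,t\ge0$. Its value is $s$ at $u_0$ and $-s+t/n$ at $u_n$ for $n\ge1$. These numbers cannot all be positive. Thus no linear functional that is positive on $K\setminus\{0\}$ has a minimum on $D$.
\end{example}

\section{Structure of the Solution Sets of Nonconvex Problems}

In this section, linear functionals are not assumed continuous unless this is stated. For a strict cone $C$ and a linear subspace $Z\subset Y$, let $C_Z^+$ be the cone of all linear functionals on $Z$ that are nonnegative on $C\cap Z$.

\begin{definition}\label{ft}
A linear subspace $Z\subset Y$ is \textit{admissible} for $C$ if $Z=\spn(C\cap Z)$ and some linear functional on $Z$ is positive on $C\cap Z$. The strict cone $C$ is \textit{of finite type} if $C_Z^+$ is finitely generated for every admissible $Z$.
\end{definition}

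This notion does not involve the topology of $Y$. The next theorem applies to $\Sol$ with $C=K\setminus\ell(K)$, and to $\Solw$ with $C=\inte K$.

\begin{theorem}\label{nonconvex}
For a strict cone $C\subset Y$, the following are equivalent.
\begin{itemize}
\item[\rm(a)] $C$ is of finite type.
\item[\rm(b)] For every locally convex Hausdorff space $X$, every gpcs $D\subset X$ and every piecewise linear $f:X\to Y$, the set $S(C)$ is a finite union of semi-closed gpcs.
\item[\rm(c)] The conclusion of {\rm(b)} holds whenever $X=W\times\R^2$ for a linear subspace $W\subset Y$ with the induced topology, $D=W\times\R_+^2$, and $f$ has two pieces.
\end{itemize}
\end{theorem}

\begin{proof}
Obviously (b) implies (c). Claims 1 and 2 show that (a) implies (b). Claims 3--5 show that (c) fails if (a) fails.

\claim{1}{Let $C$ be of finite type, let $W\subset Y$ be a linear subspace disjoint from $C$, and let $Y_1\subset Y$ be a finite-dimensional subspace. Then $A:=Y_1\cap(C+W)$ is semilinear.}
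We use induction on $\dim Y_1$. The set $A$ is a strict cone. If it is empty, as it is for $\dim Y_1=0$, there is nothing to prove. Otherwise we may replace $Y_1$ by $\spn A$, so that $A$ has nonempty interior in $Y_1$.

We first show that $\cl A$ is polyhedral. Put $M:=\ell(\cl A)$ and write $Y_1=M\oplus N$. The set $\inte A=\inte\cl A$ is invariant under translations from $M$, so it meets $N$. Consequently,
\[
Q:=N\cap\cl A=\cl(N\cap A),\qquad \cl A=M+Q,
\]
and $Q$ is a closed pointed convex cone. Since $A+(W\cap Y_1)\subset A$ and $0\in\cl A$, we have $W\cap Y_1\subset M$. Thus $N\cap W=\{0\}$. Let $q:N\oplus W\to N$ be the projection along $W$, and put $Z:=\spn(C\cap(N+W))$. Then
\[
C\cap Z=C\cap(N+W),\qquad q(C\cap Z)=N\cap A\subset Q\setminus\{0\}.
\]
As $Q$ is closed, pointed and finite-dimensional, some $\xi\in N^*$ is positive on $Q\setminus\{0\}$. Then $\xi\circ q$ is positive on $C\cap Z$, so $Z$ is admissible and $C_Z^+$ is finitely generated. The dual cone of $Q$ is
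\[
\{\eta\in N^*\mid(\eta\circ q)|_Z\in C_Z^+\},
\]
which is therefore polyhedral. By the bipolar theorem $Q$ is polyhedral, and so is $\cl A$.

It follows that $\inte A$ is semilinear and that the boundary of $\cl A$ lies in finitely many linear hyperplanes $H_i\subset Y_1$. Each set $A\cap H_i=H_i\cap(C+W)$ is semilinear by induction. Hence $A=\inte A\cup\bigcup_i(A\cap H_i)$ is semilinear.

\claim{2}{Condition {\rm(a)} implies {\rm(b)}.}
Assume that $0\in D$ and $S(C)\ne\emptyset$. In the notation of Lemma~\ref{red}, we have $W\cap C=\emptyset$, so $A$ is semilinear by Claim 1. Then
\[
\{(v,v')\in D_1\times D_1\mid f(v)-f(v')\in A\}
\]
is semilinear. By \eqref{S1}, its projection on the first factor is $D_1\setminus S_1$. So $S_1$ is semilinear. Since $\pi$ is continuous and linear, \eqref{lift} represents $S(C)$ as a finite union of semi-closed gpcs.

\medskip
For the rest of the proof, suppose that $C$ is not of finite type.

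\claim{3}{There are an admissible subspace $Z$ and a finite-dimensional space $G$ of linear functionals on $Z$ such that $G\cap C_Z^+$ is not polyhedral and $G$ contains a functional $\varphi_0$ positive on $C\cap Z$.}
Take an admissible $Z$ for which $C_Z^+$ is not finitely generated, and take $\varphi_0$ positive on $C\cap Z$. If $\spn C_Z^+$ is finite-dimensional, it can serve as $G$.

Otherwise, choose linearly independent $\varphi_1,\varphi_2,\dots\in C_Z^+$. For each $n$, the functionals $\varphi_1,\dots,\varphi_n$ remain independent on the span of $n$ suitable vectors of $C\cap Z$. Replace $Z$ by the span of all these vectors, and restrict the functionals to it. The new $Z$ is admissible and has countable dimension, and $\varphi_1,\varphi_2,\dots$ are still independent. Form $\varphi:=\sum_{n\ge1}\varepsilon_n\varphi_n\in C_Z^+$ as in Remark~\ref{series}. Since $Z=(C\cap Z)-(C\cap Z)$, the formula
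\[
\|z\|:=\inf\{\varphi(c)+\varphi(c')\mid z=c-c',\ c,c'\in C\cap Z\}
\]
defines a seminorm on $Z$. Writing $c=(1+\varepsilon)c-\varepsilon c$ shows that $\|c\|\le\varphi(c)$ for $c\in C\cap Z$. Hence a linear functional $\psi$ satisfies $|\psi|\le\|\cdot\|$ on $Z$ if and only if $|\psi|\le\varphi$ on $C\cap Z$. In other words,
\[
I:=\{\psi\mid\varphi+\psi\in C_Z^+,\ \varphi-\psi\in C_Z^+\}
\]
is the dual unit ball of the completion of $Z/\{z\mid\|z\|=0\}$. This Banach space is infinite-dimensional, because $\varepsilon_n\varphi_n\in I$ for all $n\ge1$. By Lemma~\ref{Lind}, its dual has a finite-dimensional subspace $G_1$ such that $I\cap G_1$ is not a polytope. Put $G:=G_1+\spn\{\varphi,\varphi_0\}$. If $G\cap C_Z^+$ were polyhedral, then the bounded set
\[
I\cap G_1=\{\psi\in G_1\mid\varphi\pm\psi\in G\cap C_Z^+\}
\]
would be a polytope. This proves the claim.

\claim{4}{There are a linear subspace $Z_0\subset Y$, a surjective linear mapping $\Theta:Z_0\to\R^2\times\R$, and a convex set $B\subset\R^2$ such that $B\cap\R_+^2$ is not semilinear and}
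\begin{equation}\label{model}
\Theta(C\cap Z_0)=\{(tb,t)\mid t>0,\ b\in B\},\qquad \{s\in\R_+^2\mid s_1+s_2\le1\}\subset B.
\end{equation}

Take $Z$, $G$ and $\varphi_0$ from Claim 3. Replacing $G$ by $\spn(G\cap C_Z^+)$, we may choose an interior point $\chi$ of $G\cap C_Z^+$ in $G$. Since $\chi-\varepsilon\varphi_0\in C_Z^+$ for small $\varepsilon>0$, the functional $\chi$ is positive on $C\cap Z$. Complete it to a basis $\psi_1,\dots,\psi_d,\chi$ of $G$, and consider the convex set
\[
B':=\{(\psi_1(c),\dots,\psi_d(c))\mid c\in C\cap Z,\ \chi(c)=1\}.
\]
It is bounded, because $\chi\pm\varepsilon\psi_i\in C_Z^+$ for small $\varepsilon>0$. It has nonempty interior, because $(\psi_1,\dots,\psi_d,\chi)$ maps $Z=\spn(C\cap Z)$ onto $\R^{d+1}$. A functional $\sum_i\eta_i\psi_i+\tau\chi$ belongs to $C_Z^+$ if and only if $\langle\eta,b\rangle+\tau\ge0$ for all $b\in\cl B'$. As $G\cap C_Z^+$ is not polyhedral, $\cl B'$ is not a polytope. In particular, $d\ge2$.

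Subtracting multiples of $\chi$ from the $\psi_i$, we arrange that $0\in\inte B'$. By Lemma~\ref{Klee}, there is a two-dimensional subspace $\Pi$ such that $\Pi\cap\cl B'=\cl(\Pi\cap B')$ is not a polygon. After a linear change of the $\psi_i$, we have $\Pi=\R^2\times\{0\}$. Set
\[
Z_0:=\{z\in Z\mid\psi_i(z)=0\text{ for }3\le i\le d\},\qquad\Theta:=(\psi_1,\psi_2,\chi)|_{Z_0},\qquad B:=\Pi\cap B'.
\]
Then $\Theta$ is surjective and the equality in \eqref{model} holds. The convex set $B$ is not semilinear, since its closure is not polyhedral. So its intersection with some closed quadrant is not semilinear. Changing the signs of $\psi_1,\psi_2$ if necessary, we may take this quadrant to be $\R_+^2$. Finally, since $0\in\inte B$, multiplying $\psi_1,\psi_2$ by a large positive number yields the inclusion in \eqref{model}.

\claim{5}{Condition {\rm(c)} fails.}
Let $W:=\ker\Theta$, and let $e_1,e_2,e_3\in Z_0$ be mapped by $\Theta$ to the standard basis of $\R^3$. Put $X:=W\times\R^2$, $D:=W\times\R_+^2$, and
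\begin{equation}\label{twopiece}
f(w,s):=w+s_1e_1+s_2e_2+h(s)e_3,\qquad h(s):=\min\{1,s_1+s_2\}.
\end{equation}
The mapping $f$ is piecewise linear, with the two pieces given by $s_1+s_2\le1$ and $s_1+s_2\ge1$. By \eqref{model}, a point $(w,s)\in D$ lies outside $S(C)$ if and only if some $s'\in\R_+^2$ satisfies
\begin{equation}\label{dom}
h(s')<h(s),\qquad s-s'\in(h(s)-h(s'))B .
\end{equation}
The inclusion in \eqref{model} shows that $s\in h(s)B$ whenever $s\in\R_+^2$ and $s_1+s_2\le1$.

Suppose that \eqref{dom} holds. Then $s\ne0$ and $h(s')<1$. Since $B$ is convex and contains $0$,
\[
s\in h(s')B+(h(s)-h(s'))B=h(s)B\subset B.
\]
Conversely, if $s\in B\cap\R_+^2$ and $s\ne0$, then $h(s)>0$ and $s\in h(s)B$. So \eqref{dom} holds with $s'=0$. Therefore
\begin{equation}\label{bad}
S(C)=W\times\big(\{0\}\cup(\R_+^2\setminus B)\big).
\end{equation}
If this were a finite union of semi-closed gpcs, its intersection with $\{0\}\times\R^2$ would be semilinear. Then $B\cap\R_+^2$ would be semilinear, contrary to Claim 4.
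\end{proof}

For the usual classes of ordering cones, the criterion becomes explicit. Below, $Y$ and $K$ are fixed, and ``for all problems'' means for all choices of $X$, $D$ and $f$.

\begin{theorem}\label{explicit}
\leavevmode
\begin{itemize}
\item[\rm(a)] Let $K$ be closed. Then $\Sol$ is a finite union of semi-closed gpcs for all problems if and only if $K$ is a gpcs.
\item[\rm(b)] Let $\inte K\ne\emptyset$. Then $\Solw$ is a finite union of gpcs for all problems if and only if $\cl K$ is a convex polyhedron.
\item[\rm(c)] Let $\dim Y<\infty$. Then $\Sol$ is a finite union of semi-closed gpcs for all problems if and only if $K$ is semilinear.
\end{itemize}
\end{theorem}

\begin{proof}
In each case we apply Theorem~\ref{nonconvex}.

\claim{1}{The conditions in {\rm(a)} and {\rm(b)} are sufficient.}
Let $C=K\setminus\ell(K)$ in case (a) and $C=\inte K$ in case (b). In both cases $C+\cl K\subset C$. Since $\cl K$ is a gpcs and a cone containing $0$, it can be written as
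\[
\cl K=\{y\in L_0\mid\langle y_j^*,y\rangle\ge0,\ j=1,\dots,r\}
\]
with a linear subspace $L_0$. Let $Z\ne\{0\}$ be admissible and fix $c\in C\cap Z$. Note that $Z\subset L_0$. For $y\in Z\cap\cl K$ and $\varepsilon>0$, we have $y+\varepsilon c\in C\cap Z$. So $C_Z^+$ consists exactly of the functionals that are nonnegative on $Z\cap\cl K$. By Farkas' lemma, it is generated by the restrictions $y_j^*|_Z$. Thus $C$ is of finite type, and $S(C)$ is a finite union of semi-closed gpcs. In case (b), the set $S(C)=D\setminus f^{-1}(f(D)+\inte K)$ is closed. Hence each nonempty member of the union can be replaced by its closure, which is a gpcs.

\claim{2}{The condition in {\rm(a)} is necessary.}
Suppose that $C=K\setminus\ell(K)$ is of finite type. Choose vectors of $K$ that are linearly independent modulo $\ell(K)$: a maximal family if $(K-K)/\ell(K)$ is finite-dimensional, and an infinite sequence otherwise. Let $Z$ be their span. Then $Z\cap\ell(K)=\{0\}$, and $C\cap Z=(K\cap Z)\setminus\{0\}$ spans $Z$.

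For $z\in Z\setminus\{0\}$, at least one of $\pm z$ lies outside the closed cone $K$. By the separation theorem, some continuous functional is nonnegative on $K$ and nonzero at $z$. Finitely many such functionals separate the points of any given finite-dimensional subspace of $Z$. So a sequence $(\varphi_n)$ of them separates the points of $Z$. The functional $\sum_n\varepsilon_n\varphi_n|_Z$ from Remark~\ref{series} is positive on $C\cap Z$, and thus $Z$ is admissible.

The cone $C_Z^+$ is therefore finitely generated. As it separates the points of $Z$, we get $\dim Z<\infty$. So the chosen family was maximal, and $K=\ell(K)+(K\cap Z)$. The closed cone $K\cap Z$ has the finitely generated dual cone $C_Z^+$, and hence is finitely generated itself. Since $\ell(K)$ is closed, $K$ is a gpcs by Lemma~\ref{LY}.

\claim{3}{The condition in {\rm(b)} is necessary.}
Suppose that $C=\inte K$ is of finite type. This open cone spans $Y$, and separating it from $0$ gives a functional positive on it. So $Y$ is admissible, and $C_Y^+$ has finitely many generators $\varphi_1,\dots,\varphi_r$. They are continuous, being nonnegative on a nonempty open set. By the separation theorem,
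\[
\cl K=\cl C=\{y\in Y\mid\varphi_j(y)\ge0,\ j=1,\dots,r\}.
\]

\claim{4}{Assertion {\rm(c)} holds.}
The cone $K$ is semilinear if and only if $C=K\setminus\ell(K)$ is. If $C$ is of finite type, then it is semilinear by Claim 1 in the proof of Theorem~\ref{nonconvex}, applied with $W=\{0\}$ and $Y_1=Y$. Conversely, if $C$ is semilinear, then $\cl(C\cap Z)$ is polyhedral for every subspace $Z$, so $C_Z^+$ is finitely generated.
\end{proof}

\begin{remark}
For polyhedral $K$, the sufficiency parts of Theorem~\ref{explicit}(a) and (b) are Luan's results (II) and (III). If $Y$ is normed, so is the space $X$ in \eqref{twopiece}. Hence the characterizations remain valid in the setting of normed spaces.

Theorem~\ref{nonconvex} also extends (II) to some pointed cones of infinite dimension. Suppose that $K$ is pointed and $K\cup(-K)=Y$, as for the lexicographic cone in $\ell_p$. A functional on $Z$ that is positive on $(K\setminus\{0\})\cap Z$ is then injective. So admissible subspaces have dimension at most one, and $K\setminus\{0\}$ is of finite type.
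\end{remark}

Our last example shows how badly (II) can fail. It also shows that the subspace $W$ cannot be omitted from Theorem~\ref{nonconvex}(c).

\begin{example}
Let $Y$ be $\ell_1$ or its subspace $c_{00}$ of finitely supported sequences, and let $K$ be the cone of nonnegative sequences in $Y$. List without repetition the points $\omega_0,\omega_1,\dots$ of the unit circle in $\R^2$ that have rational coordinates. Define a continuous surjective linear mapping $\Theta:Y\to\R^2\times\R$ by
\[
\Theta y:=\Big(\sum_ny_n\omega_n,\ \sum_ny_n\Big).
\]
The finite convex combinations of the $\omega_n$ cover the open unit disc. A finite or infinite convex combination with at least two positive weights lies in that open disc. So \eqref{model} holds with $Z_0=Y$, $C=K\setminus\{0\}$, and
\[
B=\{s\in\R^2\mid s_1^2+s_2^2<1\}\cup\{\omega_0,\omega_1,\dots\}.
\]
Consider the problem \eqref{twopiece}. By \eqref{bad}, a point $(0,s)$ with $s\in\R_+^2$ and $s_1^2+s_2^2=1$ is efficient if and only if $s\notin\mathbb{Q}^2$. By the Baire category theorem, $\Sol$ is not a countable union of closed sets. In particular, it is not even a countable union of semi-closed gpcs.

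For $Y=c_{00}$, every finite-dimensional section of $K$ is polyhedral. Hence every problem with this ordering cone and with $\dim X<\infty$ has a semilinear efficient solution set. For both choices of $Y$, all convex problems satisfy (I), by Theorem~\ref{convex}.
\end{example}

\end{document}
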